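\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{Sharp convergence rates of the stochastic proximal point algorithm under weak linear regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The stochastic proximal point algorithm (SPP) treats nonsmooth losses and sampled constraints in a single iteration. P\u atra\c scu analyzed it under weak linear regularity, a growth condition on Moreau envelopes with modulus $\sigma$ and slack $\beta$. His analysis bounds the mean squared distance to the optimal set by $\cO(B\mu_k/\sigma)$, where $\mu_k$ is the stepsize, $S$ is the subgradient variance at a solution and $B=S+\beta$. We show that the true worst-case order is
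\[
\cR_k=\frac{\sqrt{SB}}{\sigma}\,\mu_k+\frac{B}{\sigma^2k}.
\]
More generally, for every $p\ge2$ the worst-case $L^p$ error has order $\sqrt{p\cR_k}$, provided that the subgradient at one solution has a $p$-th moment. The leading terms of our upper and lower bounds match up to absolute constants. For stepsizes $\mu_0/k$ with $\mu_0\sigma>1$, we also prove that the iterates converge almost surely to a solution at the optimal rate $\sqrt{\log\log k/k}$. This needs only finite variance and a local form of weak linear regularity.
\end{abstract}

\noindent\textbf{Keywords:} stochastic proximal point, weak linear regularity, moment bounds, law of the iterated logarithm, lower bounds

\section{Introduction}

A convex feasibility problem asks for a common point of closed convex sets $X_\xi$. Stochastic alternating projections solve it by projecting onto one random set at a time, and they converge linearly when the sets are linearly regular \cite{Ned10}. Replacing the indicator function $\I_{X_\xi}$ by any proper, convex, lower semicontinuous function $F(\cdot;\xi)$ gives the problem
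\begin{equation}\label{problem}
F^*=\min_{x\in\R^n}F(x),\qquad F(x):=\E[F(x;\xi)].
\end{equation}
The projection step then becomes the stochastic proximal point (SPP) step
\[
x^{k+1}=\arg\min_z\;F(z;\xi_k)+\frac1{2\mu_k}\norm{z-x^k}^2 .
\]

P\u atra\c scu \cite{Pat} carried linear regularity over to this setting. His \emph{weak linear regularity} asks the averaged Moreau envelopes to grow quadratically with modulus $\sigma$, up to a slack of $\beta$ times the smoothing parameter. For $\mu_k=\mu_0/k^\gamma$, his main theorem \cite[Theorem 4.3]{Pat} gives the rate $\cO(k^{-\gamma})$ for the mean squared distance to the optimal set. The leading term in its proof has order $(S+\beta)\mu_k/\sigma$, where $S$ bounds the variance of the subgradients at a solution. No lower bound accompanies this estimate, and through Markov's inequality it says little about an individual run. This raises two questions:

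\medskip
\noindent\emph{What is the true rate of SPP under weak linear regularity? Does an individual run attain it, even though nothing is assumed about the subgradients away from the optimal set?}
\medskip

\noindent Both answers are expressed through
\begin{equation}\label{rate}
\cR_k:=\frac{\sqrt{SB}}{\sigma}\,\mu_k+\frac{B}{\sigma^2k},\qquad B:=S+\beta .
\end{equation}
Our contributions are the following.

\noindent$(i)$ Under the assumptions of \cite{Pat}, the mean squared distance is $\cO(\cR_k)$ (Theorem \ref{th_main}). This multiplies the earlier bound by $\sqrt{S/B}+1/(\sigma k\mu_k)$. Under interpolation ($S=0$), the rate improves from $k^{-\gamma}$ to $1/k$ for every $\gamma\in[0,1)$.

\noindent$(ii)$ The same theorem bounds the $L^p$ error by $\cO(\sqrt{p\cR_k})$, with explicit remainders, if the subgradient at one solution is in $L^p$. If this subgradient is bounded, as in finite sums, a Bernstein inequality follows. The stepsizes do not depend on the confidence level.

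\noindent$(iii)$ For $\mu_k=\mu_0/k$ with $\mu_0\sigma>1$, the iterates converge to a solution and obey a law of the iterated logarithm (Theorem \ref{th_lil}). The assumptions here are weaker than in \cite{Pat}, since regularity is needed only near the optimal set.

\noindent$(iv)$ These rates cannot be improved (Theorem \ref{th_lower}). The first term of $\cR_k$ is unavoidable for SPP, and the second for every algorithm.

\medskip
The analysis in \cite{Pat} invokes regularity with the smoothing parameter equal to the stepsize. We separate three scales. A step of size $\mu$ is credited only with the progress of a smaller step $\tau$, and regularity is invoked at a parameter $\nu$ of order $p\tau$. Taking $\tau$ small reduces the effect of the slack. Taking $\nu$ large caps the progress credited to any one sample, which is what makes the progress concentrate.

\subsection{Related work}

Nonasymptotic rates for SPP with random constraints go back to P\u atra\c scu and Necoara \cite{PatNec}. Under forms of strong convexity, Asi and Duchi \cite{AsiDuc}, Khaled and Jin \cite{KhaJin} and Richt\'arik et al.\ \cite{RSD} obtain mean-square bounds which involve only the noise at the optimum. Tovmasyan et al.\ \cite{Tov} treat generalized smoothness and similarity. Yuan and Li \cite{YuaLi} study minibatch SPP for smooth losses with quadratic growth, including deviation bounds. Chadha et al.\ \cite{CCD} give linear rates and lower bounds for interpolation problems under growth conditions without slack. More recently, Pischke and Powell \cite{PisPow} derived rates in mean and almost surely for problems with many solutions, with an application to SPP under a Lipschitz condition. Vaidyan et al.\ \cite{VFA} bound the last-iterate objective gap under mere convexity. To our knowledge, the estimate of \cite{Pat} has not been improved for the class it concerns.

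For stochastic gradient methods on strongly convex problems, bounds of order $\log\log k/k$ that hold uniformly in time appear in \cite{RSS,PRS,ALBJ}. They require bounded or sub-Gaussian noise along the trajectory. Classical laws of the iterated logarithm \cite{Pel} linearize the mean field at an isolated solution. Concentration under multiplicative noise is studied in \cite{CMZ,AMZ,Cha}, for mean dynamics that contract towards a unique point. In that generality, sub-Gaussian tails can fail unless the stepsizes depend on the confidence level \cite{CMZ,Cha}. Weak linear regularity provides neither a contraction nor a linearization, and one sampled constraint can remove the entire current error.

We use several known tools. Tilting each component by its subgradient at the optimum underlies \cite{KhaJin,RSD}. Our moment bound has the shape of Rosenthal's inequality in the form given by Pinelis \cite{Pin}. The truncation in the proof of Theorem \ref{th_lil} follows de Acosta \cite{deA}. The minimax bound uses Le Cam's two-point method, with rarely informative samples as in \cite{CCD}. Our hard instance for SPP resembles diffusion with stochastic resetting \cite{EvaMaj}.

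\medskip
\noindent\textbf{Notations.} The optimal set of \eqref{problem} is $X^*$, the projection onto it is $\pi$, and $d(x)=\dist_{X^*}(x)$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{Z}_p=(\E|Z|^p)^{1/p}$ for a real random variable $Z$. The Moreau envelope of $f$ is $f_\nu(x)=\min_z f(z)+\frac1{2\nu}\norm{z-x}^2$, and $\prox_{\nu f}(x)$ is the minimizer.

\subsection{Problem formulation}

We take $F(\cdot;\cdot)$ to be a convex normal integrand, so that envelopes and proximal points are measurable in $\xi$. We exclude the trivial case $X^*=\R^n$.

\begin{assumption}\label{as_basic}
There are $x^*\in X^*$, with $F(x^*;\cdot)$ integrable, and a measurable selection $g=g(\xi)\in\partial F(x^*;\xi)$ such that $\E g=0$ and $\E\norm g^2\le S<\infty$.
\end{assumption}

\noindent This is implied by \cite[Assumption 1.1]{Pat}. We set
\[
G_p=(\E\norm g^p)^{1/p},\qquad F_\nu(x)=\E[F_\nu(x;\xi)],\qquad F_\nu^*=\inf_x F_\nu(x).
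\]
Thus $F_\nu$ is the average of the envelopes of the components. We will also use the tilted components and their averaged envelope,
\[
h(x;\xi)=F(x;\xi)-F(x^*;\xi)-\langle g(\xi),x-x^*\rangle,\qquad H_\nu(x)=\E[h_\nu(x;\xi)].
\]
The argument $\xi$ of $h$ is usually omitted.

\section{Weak linear regularity property}

\begin{assumption}\label{as_wlr}
There are $\sigma,\bar\mu>0$ and $\beta\ge0$ such that
\begin{equation}\label{wlr}
\frac\sigma2d^2(x)\le F_\nu(x)-F_\nu^*+\nu\beta\qquad\forall x\in\R^n,\ \nu\in(0,\bar\mu].
\end{equation}
\end{assumption}

\noindent In \cite[Assumption 2.2]{Pat} the modulus $\sigma_{F,\nu}$ is a nonincreasing function of $\nu$. That assumption implies ours for every $\bar\mu$, with $\sigma=\sigma_{F,\bar\mu}$. We say that Assumption \ref{as_wlr} holds \emph{locally} if, for some $r>0$, \eqref{wlr} holds whenever $d(x)\le r$. Throughout we suppose that $B=S+\beta>0$, since $B=0$ gives linear convergence \cite{Pat}.

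\subsection{Classes of weakly linearly regular problems}

Several classes are listed in \cite{Pat}. We record two in which $\beta$ can be much larger than $S$. The first consists of nonsmooth losses with quadratic growth. Its proof is a standard argument for random constraints, in the spirit of \cite{Ned11}.

\begin{lemma}\label{lem_qg}
Let $F(x;\xi)=f(x;\xi)+\I_{X_\xi}(x)$, with $f(\cdot;\xi)$ convex and finite. Let $X=\bigcap_\xi X_\xi$ satisfy $\sigma_X\dist_X^2\le\E\dist^2_{X_\xi}$ for some $\sigma_X>0$. Let $\sigma_f>0$ and $r\in(0,\infty]$. Suppose that every $y\in X$ with $d(y)\le r$ satisfies $F(y)-F^*\ge\frac{\sigma_f}2d^2(y)$ and has subgradients with $\E\norm{f'(y;\xi)}^2\le M^2$. Then \eqref{wlr} holds for $d(x)\le r$, with
\[
\sigma=\sigma_f/2,\qquad\beta=M^2(1+2/\sigma_X),\qquad\bar\mu=\sigma_X/(4\sigma_f).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\noindent The second class contains feasibility problems that are H\"older regular with exponent $1/2$ (cf.\ \cite{BLT}). For such problems $S=0$ and $F_\nu=\frac1{2\nu}\E\dist_{X_\xi}^2$.

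\begin{lemma}\label{lem_holder}
Let $\kappa,\ell>0$, and suppose that $F_\nu(x)-F_\nu^*\ge\frac\kappa{2\nu}\min\{d^2(x),d^4(x)/\ell^2\}$ for all $x$ and $\nu$. Then Assumption \ref{as_wlr} holds whenever $\sigma\bar\mu\le\kappa$ and $\beta\ge\sigma^2\ell^2/(8\kappa)$.
\end{lemma}
\begin{proof}
We have $\frac{\kappa}{2\nu}d^2\ge\frac\sigma2d^2$ and $\frac{\kappa d^4}{2\nu\ell^2}+\nu\beta\ge\frac{\sqrt{2\kappa\beta}}{\ell}d^2\ge\frac\sigma2d^2$.
\end{proof}

\section{Stochastic Proximal Point algorithm}

We analyze the unmodified method, started at a deterministic point $x^1$.

\begin{flushleft}
\textbf{SPP}$(x^1,\{\mu_k\}_{k\ge1})$: for $k\ge1$,\\
1. draw $\xi_k$ from the law of $\xi$, independently of the past;\\
2. set $x^{k+1}=\prox_{\mu_kF(\cdot;\xi_k)}(x^k)$.
\end{flushleft}

\noindent We write $d_k=d(x^k)$ and $g_k=g(\xi_k)$, and $\cF_k$ is the $\sigma$-field generated by $\xi_1,\dots,\xi_{k-1}$.

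Positive stepsizes are called \emph{admissible} if $\mu_k$ is nonincreasing and $k\mu_k$ is nondecreasing. This covers $\mu_0/k^\gamma$ for all $\gamma\in[0,1]$. Given $a>1$, define the \emph{credited stepsizes}
\begin{equation}\label{tau}
\tau_k=\max\Big\{\sqrt{S/B}\,\mu_k,\ \frac a{\sigma k}\Big\}.
\end{equation}
They appear only in the analysis. For admissible stepsizes they are nonincreasing, and
\begin{equation}\label{tauprop}
S\mu_k^2\le B\tau_k^2,\qquad\frac{B\tau_k}\sigma\le a\cR_k,\qquad
\min\Big\{\frac{\tau_{k+1}}{\tau_k},\frac{\mu_{k+1}}{\mu_k}\Big\}^s\ge1-\frac sk\ge1-\frac{s\sigma\tau_k}a\quad(s\ge1).
\end{equation}
Moreover, if $\sigma m\mu_m\ge a$, then $\tau_k\le\mu_k$ for all $k\ge m$.

\section{Iteration complexity of SPP under weak linear regularity}

We begin with the basic properties of the tilted components.

\begin{lemma}\label{lem_aux}
Let Assumption \ref{as_basic} hold.
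\begin{enumerate}
\item[$(i)$] Almost surely, $h\ge0$, $h=0$ on $X^*$, and for all $x$ and $\mu,\nu>0$,
\[
\prox_{\mu F(\cdot;\xi)}(x)=\prox_{\mu h}(x-\mu g),\qquad0\le h_\nu(x)\le\frac{d^2(x)}{2\nu}.
\]
\item[$(ii)$] If $0<\tau<\nu$, then $h_\nu(x)\le h_\tau(y)+\frac{\norm{x-y}^2}{2(\nu-\tau)}$ for all $x,y$.
\item[$(iii)$] If $0<\tau\le\mu$ and $u\in X^*$, then $\norm{\prox_{\mu h}(y)-u}^2\le\norm{y-u}^2-2\tau h_\tau(y)$ for all $y$. Consequently, for $\nu\ge2\tau$ and all $x,v$,
\begin{equation}\label{pathwise}
d^2(\prox_{\mu h}(x-v))\le d^2(x)-2\tau h_\nu(x)-2\langle v,x-\pi(x)\rangle+2\norm v^2 .
\end{equation}
\item[$(iv)$] At every point $x$ where \eqref{wlr} holds,
\[
\E[h_\nu(x-\nu g)]\ge\frac\sigma2d^2(x)-\nu\beta\quad(\nu\le\bar\mu),\qquad
H_\nu(x)\ge\frac\sigma2d^2(x)-2\nu B\quad(\nu\le\bar\mu/2).
\]
If Assumption \ref{as_wlr} holds globally, then $\sigma\bar\mu\le1$.
\end{enumerate}
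\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\noindent All our upper bounds come from the next two recurrences.

\begin{theorem}\label{th_rec}
Let Assumption \ref{as_basic} hold, let \eqref{wlr} hold at the point $x$, and let $0<\tau\le\mu$.

\noindent$(i)$ If $\frac{2\tau\mu}{\tau+\mu}\le\bar\mu$, then $x^+=\prox_{\mu F(\cdot;\xi)}(x)$ satisfies
\[
\E\,d^2(x^+)\le(1-\sigma\tau)\,d^2(x)+\frac{2\mu}{\mu+\tau}\big(S\mu^2+2\beta\tau^2\big).
\]
$(ii)$ Let $q\ge1$, $\eps\in(0,\frac12)$ and $4q\tau\le\eps\bar\mu$. Let $v=v(\xi)$ satisfy $\E v=0$ and $\E\norm v^2\le B\tau^2$. Then $x^+=\prox_{\mu h}(x-v)$ satisfies
\[
\E\,d^{2q}(x^+)\le\big(1-(1-2\eps)q\sigma\tau\big)d^{2q}(x)+\eps\sigma\tau\Lambda^q+(4q)^{2q}\,\E\norm v^{2q},
\qquad\Lambda:=\frac{25qB\tau}{\eps^2\sigma}.
\]
\end{theorem}

\begin{proof}
Put $w=x-\pi(x)$ and $D=\norm w^2$.

$(i)$ Let $\nu=2\tau\mu/(\tau+\mu)$. If $\tau<\mu$, then $\tau<\nu$ and
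\[
\frac{\tau(\mu-\nu)^2}{\nu-\tau}=\mu^2\,\frac{\mu-\tau}{\mu+\tau}.
\]
Parts $(i)$--$(iii)$ of Lemma \ref{lem_aux} therefore give
\begin{align*}
d^2(x^+)&\le\norm{w-\mu g}^2-2\tau h_\tau(x-\mu g)\\
&\le\norm{w-\mu g}^2-2\tau h_\nu(x-\nu g)+\mu^2\,\frac{\mu-\tau}{\mu+\tau}\norm g^2 .
\end{align*}
For $\tau=\mu$ the second step is an identity. Taking expectations and using Lemma \ref{lem_aux}$(iv)$, we get
\[
\E\,d^2(x^+)\le(1-\sigma\tau)D+2\tau\nu\beta+\frac{2\mu^3}{\mu+\tau}S,
\]
which is the claim.

$(ii)$ Now take $\nu=2q\tau/\eps$, which lies in $[2\tau,\bar\mu/2]$, and let $A=2\tau h_\nu(x)$. By Lemma \ref{lem_aux}$(i)$ and $(iv)$,
\[
0\le A\le\frac{\eps D}{2q},\qquad\E A\ge\sigma\tau D-\frac{8qB\tau^2}\eps .
\]
By Lemma \ref{lem_aux}$(iii)$, $Z=d^2(x^+)$ is at most $\norm{w-v}^2$ and at most $D-A-2\langle v,w\rangle+2\norm v^2$. The elementary Lemma \ref{lem_power} in the Appendix then yields
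\[
Z^q\le D^q+qD^{q-1}\big(-(1-\eps)A-2\langle v,w\rangle+17q\norm v^2\big)+(4q\norm v)^{2q}.
\]
Take expectations. Since $8/\eps+17\le25/\eps$, we obtain
\[
\E Z^q\le\big(1-(1-\eps)q\sigma\tau\big)D^q+\eps\sigma\tau\,q\Lambda D^{q-1}+(4q)^{2q}\,\E\norm v^{2q}.
\]
Young's inequality $q\Lambda D^{q-1}\le\Lambda^q+qD^q$ completes the proof.
\end{proof}

\begin{remark}
For $\tau=\mu$, part $(i)$ is exactly the recurrence behind \cite[Theorem 4.2]{Pat}. The improvement in mean square comes from the freedom to choose $\tau<\mu$.
\end{remark}

\subsection{Sublinear convergence rate}

We can now state the main result.

\begin{theorem}\label{th_main}
Let Assumptions \ref{as_basic} and \ref{as_wlr} hold, and let the stepsizes be admissible. Let $a>1$ and $m\ge1$ satisfy $\sigma m\mu_m\ge a$. Define $\cR_k$ by \eqref{rate}, $\tau_k$ by \eqref{tau}, and
\[
\Theta_k=\exp\Big(-\sigma\sum_{j=m}^{k-1}\tau_j\Big)\le\Big(\frac mk\Big)^a .
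\]
$(i)$ If $2\tau_m\le\bar\mu$, then for all $k\ge m$,
\[
\E\,d_k^2\le\Theta_k\,\E\,d_m^2+\frac{6a^2}{a-1}\,\cR_k .
\]
$(ii)$ Let $p\ge2$ and $G_p<\infty$. If $a=4$ and $12p\tau_m\le\bar\mu$, then for all $k\ge m$,
\[
\norm{d_k}_p\le\Theta_k^{1/3}\norm{d_m}_p+43\sqrt{p\cR_k}+\frac{5p\mu_kG_p}{(\sigma\tau_k)^{1/p}} .
\]
$(iii)$ Let $p\ge2$ and $G_p<\infty$. If $\cR_k\to0$, then
\[
\limsup_{k\to\infty}\frac{\norm{d_k}_p^2}{p\,\cR_k}\le\frac{113\,a^3}{(a-1)^2}.
\]
In all cases $\norm{d_m}_p\le d_1+G_p\sum_{j<m}\mu_j$.
\end{theorem}

\begin{proof}
Lemma \ref{lem_aux} gives $d_{k+1}\le d_k+\mu_k\norm{g_k}$, which proves the last assertion. For the others we use the following comparison. If $c_k\ge0$, $U_m\ge0$, $u_{k+1}\le c_ku_k+b_k$ and $U_{k+1}\ge c_kU_k+b_k$ for $k\ge m$, then by induction
\begin{equation}\label{compare}
u_k\le u_m\prod_{j=m}^{k-1}c_j+U_k .
\end{equation}

$(i)$ Theorem \ref{th_rec}$(i)$ and \eqref{tauprop} give
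\[
\E\,d_{k+1}^2\le(1-\sigma\tau_k)\,\E\,d_k^2+6B\tau_k^2,
\]
and $\sigma\tau_k\le\sigma\bar\mu/2\le1/2$. The sequence $U_k=\frac{6a}{a-1}\frac{B\tau_k}\sigma$ satisfies
\[
U_{k+1}\ge(1-\sigma\tau_k/a)\,U_k=(1-\sigma\tau_k)\,U_k+6B\tau_k^2 .
\]
Since $U_k\le\frac{6a^2}{a-1}\cR_k$, the claim follows from \eqref{compare}.

For the remaining parts, let $q=p/2$ and put
\[
u_k=\E\,d_k^p,\qquad t_k=q\sigma\tau_k,\qquad\Lambda_k=\frac{25qB\tau_k}{\eps^2\sigma},\qquad W_k=\frac{(2p\mu_kG_p)^p}{\eps t_k}.
\]
Whenever $k\ge m$ and $4q\tau_k\le\eps\bar\mu$, we have $t_k\le\eps/4$, and Theorem \ref{th_rec}$(ii)$ with $v=\mu_kg$ gives
\begin{equation}\label{rec_p}
u_{k+1}\le\big(1-(1-2\eps)t_k\big)u_k+\eps t_k\big(\Lambda_k^q/q+W_k\big).
\end{equation}

$(ii)$ Take $\eps=1/6$, so that \eqref{rec_p} holds for all $k\ge m$. By \eqref{tauprop} and $t_{k+1}\le t_k$,
\[
\Lambda_{k+1}^q\ge(1-t_k/4)\Lambda_k^q,\qquad W_{k+1}\ge(1-t_k/2)W_k .
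\]
Hence $U_k=\Lambda_k^q+W_k$ satisfies $U_{k+1}\ge(1-\frac23t_k)U_k+\frac16t_kU_k$, and \eqref{compare} yields
\[
u_k\le\Theta_k^{p/3}u_m+\Lambda_k^q+W_k .
\]
Take $p$-th roots, and use $\Lambda_k\le1800\,p\cR_k$ and $2(12/p)^{1/p}\le5$.

$(iii)$ Here $\tau_k\to0$, so we may increase $m$ as needed. For $p=2$ the claim follows from $(i)$, because $\Theta_k=o(1/k)$. Let $p>2$ and $\eps=(a-1)/(3a)$, so that $1-2\eps=1/a+\eps$.

If $S=0$, then $W_k=0$. Otherwise $\mu_k\le\sqrt{B/S}\,\tau_k$, so $W_k=\cO(\tau_k^{2q-1})=o(\Lambda_k^q)$. In both cases $\Lambda_k^q/q+W_k\le\Lambda_k^q$ for large $k$. Since $\Lambda_{k+1}^q\ge(1-t_k/a)\Lambda_k^q$, we can apply \eqref{compare} to \eqref{rec_p} with $U_k=\Lambda_k^q$. This gives
\[
u_k\le\Lambda_k^q+\cO\big(k^{-q(1+\eps a)}\big)=\Lambda_k^q+o(\cR_k^q).
\]
Finally, $\Lambda_k\le113\,p\,a^3(a-1)^{-2}\cR_k$.
\end{proof}

\begin{remark}
Let $\mu_k=\mu_0/k^\gamma$ with $\gamma\in(0,1)$, or with $\gamma=1$ and $\mu_0\sigma\ge2$. Taking $a=2$ in part $(i)$ gives
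\[
\E\,d_k^2\le(24+o(1))\Big(\frac{\mu_0\sqrt{S(S+\beta)}}{\sigma k^\gamma}+\frac{S+\beta}{\sigma^2k}\Big).
\]
If $S=0$, this is $\cO(\beta/(\sigma^2k))$, and it also holds for every constant stepsize. If $\beta=\cO(S)$, it has the same order as the bound of \cite{Pat}. The gain is then in parts $(ii)$ and $(iii)$ and in Theorem \ref{th_lil}.
\end{remark}

\begin{remark}
For $\gamma=1$, the rate $1/k$ holds as soon as $\mu_0\sigma>1$. It matters that $\mu_0$ may exceed $\bar\mu$. Indeed, Lemma \ref{lem_aux}$(iv)$ shows that $\mu_0\sigma_{F,\mu_0}\le1$, so the condition $\mu_0\sigma_{F,\mu_0}>e-1$ in \cite[Theorem 4.3]{Pat} cannot be met as written. We claim no improvement when $\gamma=1$ and $\mu_0\sigma\le1$.
\end{remark}

\noindent Growth of order $\sqrt p$ in the moments corresponds to a Gaussian tail.

\begin{corollary}
In the setting of Theorem \ref{th_main}$(ii)$, suppose that $\norm g\le G$ almost surely. Then for each $k\ge m$, with probability at least $1-e^{-p}$,
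\[
d_k\le e\Big[\Big(\frac mk\Big)^{4/3}\Big(d_1+G\sum_{j<m}\mu_j\Big)+58\sqrt{p\cR_k}+8p\mu_kG\Big].
\]
\end{corollary}
\begin{proof}
We have $G_p^p\le SG^{p-2}$, and $S\mu_k^2/(\sigma\tau_k)\le4\cR_k$ by \eqref{tauprop}. Hence
\[
\frac{p\mu_kG_p}{(\sigma\tau_k)^{1/p}}\le p^{1/p}\big(2\sqrt{p\cR_k}\big)^{2/p}(p\mu_kG)^{1-2/p}\le\frac32\big(2\sqrt{p\cR_k}+p\mu_kG\big).
\]
Markov's inequality gives $\Pp(d_k>e\norm{d_k}_p)\le e^{-p}$.
\end{proof}

\subsection{Almost sure convergence rate}

The next result controls the whole trajectory and needs no moment beyond the second. By Lemma \ref{lem_qg}, it also covers unconstrained Lipschitz losses with local quadratic growth, for which \eqref{wlr} fails globally.

\begin{theorem}\label{th_lil}
Let Assumption \ref{as_basic} hold, and let Assumption \ref{as_wlr} hold locally. Let $\mu_k=\mu_0/k$ with $a:=\min\{2,\mu_0\sigma\}>1$. Then, almost surely, $x^k$ converges to a point $x^\infty\in X^*$ and
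\[
\limsup_{k\to\infty}\frac{d_k^2}{\cR_k\log\log k}\le C_a,\qquad
\limsup_{k\to\infty}\frac{k\norm{x^k-x^\infty}^2}{\log\log k}\le C_a\Big(\frac B{\sigma^2}+\mu_0^2S\Big),
\]
where $C_a$ depends only on $a$.
\end{theorem}

\begin{proof}
The value of $C_a$ may change from line to line.

\emph{Step 1: $d_k\to0$.} Fix $\nu\le\bar\mu/2$. For large $k$, \eqref{pathwise} with $\tau=\mu_k$ gives
\[
\E[d_{k+1}^2\mid\cF_k]\le d_k^2-2\mu_kH_\nu(x^k)+2S\mu_k^2 .
\]
The last terms are summable. By the Robbins--Siegmund theorem \cite{RS71}, almost surely $d_k$ converges and $\sum_k\mu_kH_\nu(x^k)<\infty$. Thus $\liminf_kH_\nu(x^k)=0$.

The function $H_\nu$ is convex, nonnegative and zero on $X^*$, so it is nondecreasing along the segment from $\pi(x)$ to $x$. Lemma \ref{lem_aux}$(iv)$ therefore gives $H_\nu(x)\ge\frac\sigma2\min\{d(x),r\}^2-2\nu B$ for all $x$. Hence $\lim_k\min\{d_k,r\}^2\le4\nu B/\sigma$. Now let $\nu\downarrow0$ along a sequence.

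\emph{Step 2: truncation on dyadic blocks.} Let $\eps=(a-1)/(3a)$ and $\alpha=1+\eps$. Then $\tau_k=\tau_1/k\le\mu_k$ and $(1-2\eps)\sigma\tau_k\ge\alpha/k$. Put $L^2=25B\tau_1/(\eps^2\sigma)$, so that $L^2\le C_a\cR_1$. From now on $j$ is large, and
\[
N=2^j,\qquad q=\frac4\eps\log_2j,\qquad\rho_j=\sqrt{q/N},\qquad M_j=\frac L{8\mu_0\rho_j}.
\]
For $N\le k<2N$, define
\begin{gather*}
\tilde g_k=g_k\mathbf 1_{\{\norm{g_k}\le M_j\}}-\E\big[g\mathbf 1_{\{\norm g\le M_j\}}\big],\\
y^N=x^N,\qquad y^{k+1}=\prox_{\mu_kh(\cdot;\xi_k)}(y^k-\mu_k\tilde g_k).
\end{gather*}
The sequence $y^k$ is restarted in each block. Proximal maps are nonexpansive, so
\[
\max_{N\le k\le2N}\norm{x^k-y^k}\le\Delta_j:=\frac{\mu_0}N\sum_{k=N}^{2N-1}\norm{g_k-\tilde g_k}.
\]
Since $\E g=0$, we have $\E\Delta_j\le2\mu_0\E[\norm g\mathbf 1_{\{\norm g>M_j\}}]$. As $M_{j+1}/M_j\to\sqrt2$, summing over large $j$ gives
\[
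\sum_j\frac{\E\Delta_j}{\rho_j}\le\frac{16\mu_0^2}L\,\E\Big[\norm g\sum_{j:\,M_j<\norm g}M_j\Big]\le\frac{64\mu_0^2S}L .
\]
Thus $\Delta_j=o(\rho_j)$ almost surely.

\emph{Step 3: distance to $X^*$.} The vectors $v_k=\mu_k\tilde g_k$ are centered, and
\[
\E\norm{v_k}^2\le S\mu_k^2\le B\tau_k^2,\qquad4q\norm{v_k}\le L\rho_j .
\]
Also $4q\tau_k\le\eps\bar\mu$ and $1-q\alpha/k\le(k/(k+1))^{q\alpha}$. On the event $d(y^k)\le r$, Theorem \ref{th_rec}$(ii)$ therefore gives
\[
\E[d^{2q}(y^{k+1})\mid\cF_k]\le\Big(\frac k{k+1}\Big)^{q\alpha}d^{2q}(y^k)+\phi_k,
\]
where $\phi_k=\eps\sigma\tau_k(L\rho_j)^{2q}+16q^2S\mu_k^2(L\rho_j)^{2q-2}$. Since $q\to\infty$,
\[
\sum_{k=N}^{2N-1}\phi_k\le\Big(\eps\sigma\tau_1+\frac{16q\mu_0^2S}{L^2}\Big)(L\rho_j)^{2q}\le(2L\rho_j)^{2q}.
\]
Let
\[
V_k=(k/N)^{q\alpha}\,d^{2q}(y^k)\,\mathbf 1\{d(y^i)\le r\text{ for all }N\le i<k\}.
\]
Then $V_k+2^{q\alpha}\sum_{i=k}^{2N-1}\phi_i$ is a nonnegative supermartingale on $N\le k\le2N$, conditionally on $\cF_N$. By the maximal inequality, it exceeds $j^2$ times its initial value with probability at most $j^{-2}$. We have $(j^2)^{1/(2q)}=2^{\eps/4}$. So, by the Borel--Cantelli lemma, almost surely for all large $j$,
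\[
\max_{N\le k\le2N}V_k^{1/(2q)}\le2^{\eps/4}(d_N+4L\rho_j).
\]
By Step 1 the right side is eventually below $r$. Induction on $k$ then shows that all the indicators equal one. Hence
\begin{equation}\label{block}
d_k\le(N/k)^{\alpha/2}\,2^{\eps/4}(d_N+4L\rho_j)+\Delta_j,\qquad N\le k\le2N .
\end{equation}
Put $z_j=d_{2^j}/\rho_j$. Taking $k=2N$ and using $\rho_j\le\sqrt2\rho_{j+1}$, we find
\[
z_{j+1}\le2^{-\eps/4}(z_j+4L)+o(1).
\]
Thus $\limsup_jz_j\le C_aL$. On the block we have $\rho_j^2\le C_a\log\log k/k$, and $\cR_k=\cR_1/k$. So \eqref{block} proves the first bound.

\emph{Step 4: convergence of the iterates.} Let $D_k=\norm{y^k-\pi(x^N)}^2$. Lemma \ref{lem_aux}$(iii)$, Lemma \ref{lem_power} with $A=0$, and Young's inequality give
\begin{align*}
\E[D_{k+1}^q\mid\cF_k]&\le D_k^q+17q^2S\mu_k^2D_k^{q-1}+\phi_k\\
&\le\Big(1+\frac qN\Big)D_k^q+\frac1N\big(17\mu_0^2S\rho_j^2\big)^q+\phi_k .
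\end{align*}
Apply the supermartingale argument of Step 3 to $(1+q/N)^{-(k-N)}D_k^q$. Almost surely, for all large $j$,
\[
\max_{N\le k\le2N}\sqrt{D_k}\le e^{1/2}\,2^{\eps/4}\big(d_N+(5\mu_0\sqrt S+2L)\rho_j\big).
\]
Together with Steps 2 and 3, this shows that eventually
\[
\max_{N\le k\le2N}\norm{x^k-x^N}\le C_a(L+\mu_0\sqrt S)\rho_j .
\]
Since $\sum_{i\ge j}\rho_i\le4\rho_j$, the sequence $x^k$ is Cauchy. Its limit lies in $X^*$, and $\norm{x^k-x^\infty}\le C_a(L+\mu_0\sqrt S)\rho_j$ on the block. It remains to note that $\cR_1\le\frac32(B/\sigma^2+\mu_0^2S)$.
\end{proof}

\section{Lower complexity bounds}

Fix $\sigma,\beta,S,\bar\mu$ with $\sigma\bar\mu\le1/12$. This normalization does not affect $\cR_k$, and $\bar\mu$ can always be decreased in Assumption \ref{as_wlr}. Let $\mathcal P$ be the class of problems on $\R$ such that
\begin{itemize}
\item Assumptions \ref{as_basic} and \ref{as_wlr} hold with these constants;
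\item $g$ is Gaussian or zero;
\item the solution is unique and lies in $[-\sqrt B/\sigma,\sqrt B/\sigma]$.
\end{itemize}
For a fixed $x^1$, the bounds of Theorem \ref{th_main} are uniform over $\mathcal P$.

\begin{theorem}\label{th_lower}
There is an absolute constant $c>0$ such that the following holds for all $p\ge2$.

\noindent$(i)$ If $k\ge2p$, then every estimator $\hat x$ computed from the functions $F(\cdot;\xi_1),\dots,F(\cdot;\xi_k)$ satisfies
\[
\sup_{\mathcal P}\norm{d(\hat x)}_p^2\ge c\,\frac{pB}{\sigma^2k}.
\]
$(ii)$ Let the stepsizes be admissible, and let $12p\tau_k\le\bar\mu$ with $a=4$. Then, from any $x^1$, SPP satisfies
\[
\sup_{\mathcal P}\norm{d_k}_p^2\ge c\,p\,\cR_k .
\]
$(iii)$ If $S=0$, there is a problem in $\mathcal P$ on which SPP, with any stepsizes and any $x^1\ne0$, satisfies
\[
\limsup_{k\to\infty}\frac{d_k^2}{\cR_k\log\log k}\ge\frac14\quad\text{almost surely}.
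\]
\end{theorem}

\begin{proof}
Let $Y$ be standard normal. We will use
\begin{gather}
\Pp(\sqrt p\le Y\le2\sqrt p)\ge\sqrt{p/(2\pi)}\,e^{-2p}\ge e^{-3p},\label{gauss}\\
1-\lambda\ge4^{-\lambda}\qquad(0\le\lambda\le1/2).\label{geom}
\end{gather}
We will also use the \emph{quadratic problem} $F(x;\xi)=\sigma x^2+\xi x$, with $\xi$ Gaussian of variance $S$. Here $g=\xi-\E\xi$ and
\[
F_\nu(x)-F_\nu^*=\frac{\sigma}{1+2\sigma\nu}\,d^2(x),
\]
so \eqref{wlr} holds for every $\beta\ge0$.

$(i)$ In each of two cases we give two problems with solutions $\pm\delta$. The sign of $\hat x$ is a test between them, and $d(\hat x)\ge\delta$ whenever this test errs.

If $\beta<S$, take the quadratic problems with $\E\xi=\mp2\sigma\delta$ and $\delta^2=pS/(4\sigma^2k)$. By the Neyman--Pearson lemma, every test errs on one of them with probability at least $\Pp(Y\ge\sqrt p)\ge e^{-3p}$. On that problem $\norm{d(\hat x)}_p\ge e^{-3}\delta$.

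If $\beta\ge S$, let $\lambda=p/k$ and $\delta^2=\beta\lambda/(2\sigma^2)$. Let $F(\cdot;\xi)$ be the indicator of the solution, $\delta$ or $-\delta$, with probability $\lambda$, and $\I_{[-\delta,\delta]}$ otherwise. Then $g=0$ and $F_\nu^*=0$. For $d(x)\le4\delta$,
\[
F_\nu(x)+\nu\beta\ge\frac{\lambda d^2(x)}{2\nu}+\nu\beta\ge\sqrt{2\lambda\beta}\,d(x)=2\sigma\delta\,d(x)\ge\frac\sigma2d^2(x).
\]
For $d(x)>4\delta$, both sets are at distance at least $d(x)/2$ from $x$, so $F_\nu(x)\ge d^2(x)/(8\nu)\ge\frac\sigma2d^2(x)$. Thus both problems lie in $\mathcal P$. With probability $(1-\lambda)^k\ge4^{-p}$, only the interval is observed. Every test therefore errs on one of the problems with probability at least $4^{-p}/2$, and there $\norm{d(\hat x)}_p\ge\delta/8$.

In both cases $\delta^2\ge pB/(8\sigma^2k)$, which proves $(i)$.

$(ii)$ The hypothesis gives $\sigma\tau_k\le1/(144p)$, and in particular $k\ge2p$. If the second term of $\cR_k$ is at least the first, then $(i)$ suffices. Otherwise $S>0$. Put
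\[
\ell=\frac{\sqrt B}{2\sigma},\qquad T=\frac\ell{\mu_k\sqrt S},\qquad N=\lfloor T\rfloor,\qquad s^2=S\sum_{j=k-N}^{k-1}\mu_j^2,\qquad u=s\sqrt p .
\]
Then $72p\le T<k/2$. By admissibility, $\mu_k\le\mu_j\le2\mu_k$ for $k-N\le j<k$. Hence
\[
\frac{\cR_k}8\le\frac{\ell^2}{2T}\le s^2\le\frac{4\ell^2}T .
\]
It is therefore enough to bound $\norm{d_k}_p$ below by an absolute multiple of $u$.

If $\beta<S$, take the quadratic problem with $\E\xi=0$. Then $x^{j+1}=(x^j-\mu_jg_j)/(1+2\sigma\mu_j)$. Over the last $N$ steps, $\sigma\sum_j\mu_j\le\sqrt{B/S}\le\sqrt2$. So $x^k$ is Gaussian with variance at least $e^{-6}s^2$. By \eqref{gauss}, $\Pp(|x^k|\ge e^{-3}u)\ge e^{-3p}$, as required.

If $\beta\ge S$, take $\xi=(g,b)$ and
\begin{equation}\label{hard}
F(x;\xi)=gx+\I_{[-b,b]}(x),
\end{equation}
where $g$ is centered Gaussian with variance $S$, and $b>0$ is independent of $g$ with $b^2/\ell^2$ uniform on $(0,1)$. Then $X^*=\{0\}$.

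We first check regularity. We have $H_\nu(x)=\E(|x|-b)_+^2/(2\nu)$, so $H_\nu''(x)=\min\{1,x^2/\ell^2\}/\nu$. Up to an additive constant, $F_\nu(x)$ equals the even function $\E H_\nu(x-\nu g)$. Since $|x-\nu g|\ge|x|$ with probability at least $1/2$, we get $F_\nu''\ge H_\nu''/2$. Therefore
\[
F_\nu(x)-F_\nu^*=x^2\int_0^1(1-t)F_\nu''(tx)\,dt\ge\frac1{24\nu}\min\Big\{x^2,\frac{x^4}{\ell^2}\Big\}.
\]
Lemma \ref{lem_holder} applies with $\kappa=1/12$, because $\sigma^2\ell^2/(8\kappa)=3B/8\le\beta$. So \eqref{hard} lies in $\mathcal P$.

On this problem, $x^{j+1}$ is the projection of $x^j-\mu_jg_j$ onto $[-b_j,b_j]$. Condition on $x^{k-N}$. By symmetry we may suppose that $x^{k-N}\ge0$. Let $Q_i=-\sum_{j=k-i}^{k-1}\mu_jg_j$ for $0\le i\le N$, and consider the independent events
\[
E_1=\{b_j\ge2u\text{ for }k-N\le j<k\},\qquad E_2=\Big\{Q_N\ge u,\ \min_{i\le N}Q_i\ge-u\Big\}.
\]
On $E_1$ we have $x^{j+1}\ge\min\{x^j-\mu_jg_j,\,2u\}$. So on $E_1\cap E_2$,
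\[
x^k\ge\min\Big\{x^{k-N}+Q_N,\ 2u+\min_{i<N}Q_i\Big\}\ge u .
\]
Since $\Pp(b<2u)\le16p/T\le1/2$, \eqref{geom} gives $\Pp(E_1)\ge4^{-16p}$. Reflecting the walk $Q$ after its first passage below $-u$ shows that
\[
\Pp\Big(Q_N\ge u,\ \min_iQ_i<-u\Big)\le\Pp(Q_N<-3u).
\]
Thus $\Pp(E_2)\ge\Pp(\sqrt p\le Y\le3\sqrt p)\ge e^{-3p}$, and $\norm{d_k}_p\ge4^{-16}e^{-3}u$.

$(iii)$ Take \eqref{hard} with $S=0$, so that $\cR_k=4\ell^2/k$. Then $d_k=\min\{|x^1|,b_1,\dots,b_{k-1}\}$. The claim is the lower half of the law of the iterated logarithm for minima \cite{RS72}, whose short proof we recall.

Let $k_j=(j!)^2$ and $t_j=(\log j)/k_j$. The events $\{b_i^2\ge\ell^2t_j\text{ for }k_{j-1}\le i<k_j\}$ are independent, with probabilities at least $(1-t_j)^{k_j}\sim1/j$. So infinitely many of them occur. The events $\{b_i^2<\ell^2t_j\text{ for some }i<k_{j-1}\}$ have probabilities at most $(\log j)/j^2$, so only finitely many occur. Hence $d_{k_j}^2\ge\ell^2t_j$ infinitely often. Since $\log\log k_j\sim\log j$, the claim follows.
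\end{proof}

\begin{remark}
Let $\mu_k=\mu_0/k$ with $2\le\mu_0\sigma\le4\sqrt{B/S}$. Then $\cR_k\le5B/(\sigma^2k)$. Throughout this range of $\mu_0$, Theorems \ref{th_main} and \ref{th_lower} show that SPP is asymptotically minimax optimal in every $L^p$, $2\le p<\infty$, up to one absolute constant. We have not optimized the numerical constants.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_aux}]
$(i)$ The subgradient inequality gives $h\ge0$, and $\E h(x)=F(x)-F^*$. So $X^*=\{x:\E h(x)=0\}$. This set is convex, and it is closed by Fatou's lemma. Almost surely $h$ vanishes on a countable dense subset of $X^*$, and hence on $X^*$ by lower semicontinuity. Choosing $z=\pi(x)$ in the definition of $h_\nu(x)$ gives the upper bound. Completing the square,
\begin{multline}\label{square}
F(z;\xi)+\frac{\norm{z-x}^2}{2\nu}=h(z)+\frac{\norm{z-(x-\nu g)}^2}{2\nu}\\
+F(x^*;\xi)+\langle g,x-x^*\rangle-\frac\nu2\norm g^2 .
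\end{multline}
This gives the identity between the proximal maps.

$(ii)$ By the Cauchy--Schwarz inequality,
\[
\frac{\norm{z-x}^2}{2\nu}\le\frac{\norm{z-y}^2}{2\tau}+\frac{\norm{y-x}^2}{2(\nu-\tau)}.
\]
Add $h(z)$ and minimize over $z$.

$(iii)$ The function $z\mapsto2\mu h(z)+\norm{z-y}^2$ is $2$-strongly convex, with minimum value $2\mu h_\mu(y)$. Evaluating it at $u$, where $h(u)=0$, gives
\[
\norm{u-y}^2\ge2\mu h_\mu(y)+\norm{\prox_{\mu h}(y)-u}^2 .
\]
Since $h\ge0$, the minimum value $2\mu h_\mu(y)$ is nondecreasing in $\mu$. This proves the first inequality. For \eqref{pathwise}, take $y=x-v$ and $u=\pi(x)$. By $(ii)$, $2\tau h_\tau(x-v)\ge2\tau h_\nu(x)-\norm v^2$ whenever $\nu\ge2\tau$.

$(iv)$ Minimize \eqref{square} over $z$ and take expectations. This shows that $F_\nu(x)$ differs by a constant from the nonnegative function $\E h_\nu(x-\nu g)$. Hence $F_\nu(x)-F_\nu^*\le\E h_\nu(x-\nu g)$, and \eqref{wlr} gives the first bound. Applying this bound with parameter $2\nu$, and then $(ii)$, we get
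\[
\frac\sigma2d^2(x)-2\nu\beta\le\E h_{2\nu}(x-2\nu g)\le H_\nu(x)+2\nu S,
\]
which is the second bound. Finally, by $(i)$,
\[
\frac\sigma2d^2(x)-\bar\mu\beta\le\E h_{\bar\mu}(x-\bar\mu g)\le\frac{d^2(x)+\bar\mu^2S}{2\bar\mu}.
\]
As $X^*$ is a proper closed convex subset of $\R^n$, the function $d$ is unbounded. So $\sigma\bar\mu\le1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_qg}]
Let $d(x)\le r$, $y=\pi_X(x)$ and $\delta=\norm{x-y}$, where $\pi_X$ is the projection onto $X$. Then $d(y)\le d(x)\le r$. Write $f'=f'(y;\xi)$. For $z\in X_\xi$,
\begin{align*}
f(z;\xi)+\frac{\norm{z-x}^2}{2\nu}&\ge f(y;\xi)-\norm{f'}\big(\norm{z-x}+\delta\big)+\frac{\norm{z-x}^2}{2\nu}\\
&\ge f(y;\xi)-\nu\norm{f'}^2-\delta\norm{f'}+\frac{\dist_{X_\xi}^2(x)}{4\nu}.
\end{align*}
Minimize over $z$, take expectations, and use $M\delta\le\sigma_X\delta^2/(8\nu)+2\nu M^2/\sigma_X$. For $\nu\le\bar\mu$ this gives
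\[
F_\nu(x)+\nu\beta\ge F(y)+\frac{\sigma_X\delta^2}{8\nu}\ge F^*+\frac{\sigma_f}2\big(d^2(y)+\delta^2\big)\ge F^*+\frac{\sigma_f}4d^2(x).
\]
The claim follows because $F_\nu^*\le F^*$.
\end{proof}

\begin{lemma}\label{lem_power}
Let $q\ge1$, $\eps\in[0,1]$, $v,w\in\R^n$, $D=\norm w^2$ and $0\le A\le\eps D/(2q)$. Suppose that
\[
0\le Z\le\min\big\{\norm{w-v}^2,\ D-A-2\langle v,w\rangle+2\norm v^2\big\}.
\]
Then, with the convention $0^0=1$,
\[
Z^q\le D^q+qD^{q-1}\big(-(1-\eps)A-2\langle v,w\rangle+17q\norm v^2\big)+(4q\norm v)^{2q}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\norm w\le3q\norm v$. Then $Z^q\le(4q\norm v)^{2q}$. Since $qA\le D/2$, the other terms on the right sum to at least $\frac12D^{q-1}\norm{w-2qv}^2\ge0$.

Now suppose that $\norm w>3q\norm v$. Let $\zeta=-2\langle v,w\rangle+2\norm v^2$. Then $|\zeta|\le\frac83\norm v\norm w\le D/q$, so $y:=q(\zeta-A)/D\le1$. Hence
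\[
(Z/D)^q\le e^y\le1+y+y^2 .
\]
Moreover,
\[
y^2\le\frac{2q^2A^2}{D^2}+\frac{2q^2\zeta^2}{D^2}\le\frac{\eps qA}D+\frac{15q^2\norm v^2}D .
\]
Combine the two displays, multiply by $D^q$, and use $2q+15q^2\le17q^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AMZ} S. Agrawal, S. T. Maguluri and M. Zubeldia, \emph{Concentration of general stochastic approximation under heavy-tailed Markovian noise}, arXiv:2605.20999, 2026.

\bibitem{ALBJ} L. Aolaritei, L. L\'evy, F. Bach and M. I. Jordan, \emph{Beyond optimal rates in stochastic optimization: trajectory-adaptive stopping rules}, arXiv:2608.25551, 2026.

\bibitem{AsiDuc} H. Asi and J. C. Duchi, \emph{Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity}, SIAM J. Optim. 29 (2019).

\bibitem{BLT} J. M. Borwein, G. Li and M. K. Tam, \emph{Convergence rate analysis for averaged fixed point iterations in common fixed point problems}, SIAM J. Optim. 27 (2017).

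\bibitem{CCD} K. Chadha, G. Cheng and J. C. Duchi, \emph{Accelerated, optimal, and parallel: some results on model-based stochastic optimization}, arXiv:2101.02696, 2021.

\bibitem{Cha} S. Chandak, \emph{Concentration and mean-square bounds for contractive stochastic approximation: a unified elementary approach}, arXiv:2607.17595, 2026.

\bibitem{CMZ} Z. Chen, S. T. Maguluri and M. Zubeldia, \emph{Concentration of contractive stochastic approximation: additive and multiplicative noise}, arXiv:2303.15740, 2023.

\bibitem{deA} A. de Acosta, \emph{A new proof of the Hartman--Wintner law of the iterated logarithm}, Ann. Probab. 11 (1983).

\bibitem{EvaMaj} M. R. Evans and S. N. Majumdar, \emph{Diffusion with stochastic resetting}, Phys. Rev. Lett. 106 (2011).

\bibitem{KhaJin} A. Khaled and C. Jin, \emph{Faster federated optimization under second-order similarity}, arXiv:2209.02257, 2022.

\bibitem{Ned10} A. Nedi\'c, \emph{Random projection algorithms for convex set intersection problems}, IEEE Conference on Decision and Control, 2010.

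\bibitem{Ned11} A. Nedi\'c, \emph{Random algorithms for convex minimization problems}, Math. Program. 129 (2011).

\bibitem{Pat} A. P\u atra\c scu, \emph{New nonasymptotic convergence rates of stochastic proximal point algorithm for stochastic convex optimization}, arXiv:1901.08663, 2019.

\bibitem{PatNec} A. P\u atra\c scu and I. Necoara, \emph{Nonasymptotic convergence of stochastic proximal point algorithms for constrained convex optimization}, arXiv:1706.06297, 2017.

\bibitem{Pel} M. Pelletier, \emph{On the almost sure asymptotic behaviour of stochastic algorithms}, Stochastic Process. Appl. 78 (1998).

\bibitem{PRS} T. Pham, A. Rinaldo and P. Sarkar, \emph{Time-uniform concentration bounds for iterative algorithms}, arXiv:2511.18273, 2025.

\bibitem{Pin} I. Pinelis, \emph{Optimum bounds for the distributions of martingales in Banach spaces}, Ann. Probab. 22 (1994).

\bibitem{PisPow} N. Pischke and T. Powell, \emph{Convergence guarantees for stochastic algorithms solving non-unique problems in metric spaces}, arXiv:2605.06129, 2026.

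\bibitem{RSS} A. Rakhlin, O. Shamir and K. Sridharan, \emph{Making gradient descent optimal for strongly convex stochastic optimization}, arXiv:1109.5647, 2011.

\bibitem{RSD} P. Richt\'arik, A. Sadiev and Y. Demidovich, \emph{A unified theory of stochastic proximal point methods without smoothness}, arXiv:2405.15941, 2024.

\bibitem{RS71} H. Robbins and D. Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971.

\bibitem{RS72} H. Robbins and D. Siegmund, \emph{On the law of the iterated logarithm for maxima and minima}, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. 3, 1972.

\bibitem{Tov} Z. Tovmasyan, G. Malinovsky, L. Condat and P. Richt\'arik, \emph{Revisiting stochastic proximal point methods: generalized smoothness and similarity}, arXiv:2502.03401, 2025.

\bibitem{VFA} K. K. T. Vaidyan, M. P. Friedlander and A. Alacaoglu, \emph{Convergence rate of the last iterate of stochastic proximal algorithms}, arXiv:2602.05489, 2026.

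\bibitem{YuaLi} X.-T. Yuan and P. Li, \emph{Sharper analysis for minibatch stochastic proximal point methods: stability, smoothness, and deviation}, arXiv:2301.03125, 2023.

\end{thebibliography}

\end{document}
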